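# How Many Factors Does Interaction Selection via Factorization Machines Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-way Factorization Machine (MiFM) comes with a posterior consistency guarantee when its rank $K$ reaches the degeneracy $K_0$ of the true hypergraph of interactions. We show that this guarantee cannot be upgraded to consistent *selection* of interactions, and we find the worst-case rank for selection up to an additive constant. It is $\Delta+K_0$, where $\Delta$ is the largest number of interactions sharing a predictor. We work in fixed dimension, with known noise variance, a bounded continuous design and standard Gaussian factors. If $K\ge\Delta+K_0+2$, the posterior selects the true hypergraph, whatever the depths of its interactions. For all $K_0\ge4$ and $\Delta\ge\max(K_0+1,6)$, we construct an example in which selection fails at $K=\Delta+K_0-6$. Given enough spare interaction slots, one false interaction then keeps posterior probability close to one as the sample grows. Our main tool is a theorem on the prior: the interaction coefficients have a bounded joint density whenever $K\ge\Delta+K_0$, and this is sharp for every pair $(K_0,\Delta)$.

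## 1 Introduction

Regression models with interactions are often fitted in order to learn which predictors act together. The MiFM of Yurochkin, Nguyen and Vasiloglou (2017) was designed for this purpose. It places a prior on a list of $J$ interactions and generates all their coefficients from one matrix with $K$ columns. An interaction is reported if its posterior probability exceeds one half.

The consistency theorem in that paper concerns the regression function. When $J$ equals the true number of interactions, recovering the function also recovers the interactions. In practice $J$ is only an upper bound, and we need the posterior to keep false interactions out of the spare slots.

In linear regression this is automatic. A false term must have a coefficient of order $N^{-1/2}$, which costs a factor $N^{-1/2}$ in prior mass. In the MiFM the coefficients share parameters, so fitting the true coefficients may already force a false one to be small. The false interaction then costs nothing. We ask how large $K$ must be to rule this out.

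Under the assumptions of Section 2.1, we make three contributions.

1. The prior on the coefficients of any hypergraph has a bounded, continuous, positive density when $K\ge\Delta+K_0$. The bound involves neither the depths nor the number of interactions, and it is sharp.
2. Selection is consistent when $K\ge\Delta+K_0+2$.
3. For $K_0\ge4$ and $\Delta\ge\max(K_0+1,6)$, selection can fail at $K=\Delta+K_0-6$, although the regression function is learned. In particular, no rank depending on $K_0$ alone is sufficient.

Section 2 gives the setting and earlier work. Sections 3 and 4 state the positive results and the counterexample, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 Background and related work

### 2.1 Multi-way Factorization Machines

For $S\subseteq\{1,\dots,D\}$ and $V\in\mathbb R^{D\times K}$, write
$$x^S=\prod_{i\in S}x_i,\qquad \beta_S(V)=\sum_{k=1}^K\prod_{i\in S}v_{ik}.$$
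Thus $\beta_\emptyset=K$. We use the model from the consistency theorem of Yurochkin et al., in which linear terms count as interactions:
$$y\mid x,Z,V\sim\mathcal N\Big(\sum_{j=1}^J\beta_{Z_j}(V)\,x^{Z_j},\ \sigma^2\Big).$$
We take $\sigma^2$ to be known and the $v_{ik}$ to be independent standard Gaussians. Independently of $V$, the sets $Z_1,\dots,Z_J$ follow their FFM$_\alpha$ prior. We use only that the $Z_j$ are i.i.d. and that $\mathbb P(Z_j=S)$ is a positive function of $|S|$. Let $H(Z)$ be the set of distinct $Z_j$.

A *hypergraph* $H$ is a family of distinct nonempty subsets of $\{1,\dots,D\}$, and $\beta_H=(\beta_e)_{e\in H}$. The degree $\deg_H(i)$ is the number of members containing $i$.

**Definition 1.** For a nonempty hypergraph, $\Delta$ is its largest degree. Its *degeneracy* $K_0$ is the least integer such that every nonempty subfamily has a variable of degree between $1$ and $K_0$.

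This $K_0$ is the constant produced by the elimination procedure of Yurochkin et al. It is at most $\Delta$ and can be far smaller.

The data $\mathcal D_N$ are $N$ i.i.d. pairs from a distribution $P^*$. The covariate has a density with bounded support. Given $x$, the response is Gaussian with variance $\sigma^2$ and mean $\sum_{e\in H^*}\beta_e^*x^e$. Here $H^*$ is a hypergraph with $J^*\ge1$ members, and every $\beta^*_e$ is nonzero. The numbers $D$, $K$ and $J\ge J^*$ are fixed as $N\to\infty$. *Selection is consistent* if $\Pi(H(Z)=H^*\mid\mathcal D_N)\to1$ in probability.

### 2.2 Singularities of factorized models

Marginal likelihoods of factorized models are governed by the singularities of the parametrization. Aoyagi and Watanabe (2005) computed their exponents for reduced rank regression, and our counterexample uses the same rank-deficiency effect.

Bounded densities of polynomial images are closely tied to flatness with rational singularities (Aizenbud and Avni, 2016; Glazer, Hendel and Sodin, 2022). For graphs, the polynomials $\beta_e$ generate the Lovász–Saks–Schrijver ideal (Conca and Welker, 2019), about which the following is known.

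- Kapon (2019) proved that its variety is irreducible of the expected dimension when $K\ge\Delta+K_0$. He obtained rational singularities for forests, and for general graphs when $K$ is of order $\Delta^4$.
- Tolosa Villarreal (2024) proved rational singularities for $K\ge\mathrm{pmd}+K_0$. Here $\mathrm{pmd}\ge\Delta$ is the size of a certain decomposition into matchings.
- Casabella and Sammartano (2025) and Xie (2026) give finer thresholds for complete graphs.

Kapon's work is the closest to Theorem 1. The number $\Delta+K_0$, induction by deleting a vertex, and the bipartite extremal example all appear there.

For hypergraphs, matching decompositions also give algebraic information (Gharakhloo and Welker, 2023), but their size is not bounded in terms of $\Delta$. If every two of $m$ interactions share their own variable, then $m$ matchings are needed although $\Delta=2$. Theorem 1 covers this example with $K=4$.

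## 3 MiFM: the rank that suffices for selection

### 3.1 The induced prior on coefficients

**Theorem 1.** Let $H$ be a nonempty hypergraph with largest degree $\Delta$ and degeneracy $K_0$.

(i) If $K\ge\Delta+K_0$, then $\beta_H(V)$ has a bounded, continuous, everywhere positive density on $\mathbb R^H$.

(ii) If $K<\Delta$, it has no bounded density.

(iii) For every $1\le K_0\le\Delta$, there is a hypergraph with these parameters for which $\beta_H(V)$ has no bounded density at any $K<\Delta+K_0$.

The theorem therefore gives the exact worst-case threshold, and it gives the threshold of each hypergraph within a factor of two.

For graphs, deleting a vertex leads to a linear relation among rows of $V$, which can be solved for one row. For deeper interactions the relation is an arbitrary multilinear equation, imposed on every column. We reduce it to a monomial by symmetrization, using the Gaussian case of Anderson's (1955) inequality and the even-exponent majorant principle of Hardy and Littlewood (1935). A monomial can then be handled by rescaling, with no loss in the exponent from its depth.

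### 3.2 Selection consistency of the MiFM

**Theorem 2.** In the setting of Section 2.1, let $\Delta$ and $K_0$ be the parameters of $H^*$. If $K\ge\Delta+K_0+2$, then for every $J\ge J^*$,
$$\Pi\big(H(Z)\ne H^*\mid\mathcal D_N\big)=O_{P^*}(N^{-1/2}).$$

The required rank depends only on the true hypergraph, although the prior may charge much denser ones.

## 4 A construction where selection fails

Let $K_0\ge4$ and $\Delta\ge\max(K_0+1,6)$. Take $D=K_0+\Delta$ predictors, labelled $a_1,\dots,a_{K_0}$ and $c_1,\dots,c_\Delta$. Let $\bar H$ consist of all pairs $\{a_i,c_j\}$, and give this pair the coefficient
$$B_{ij}=(K_0-i)+\sqrt2\,(\Delta-j).$$
The matrix $B$ has rank two. Its only zero entry belongs to $e_0=\{a_{K_0},c_\Delta\}$, so the true hypergraph is $H^*=\bar H\setminus\{e_0\}$.

The largest degree of $H^*$ is $\Delta$. Its degeneracy is $K_0$, since each $c_j$ has degree at most $K_0$ and deleting $c_\Delta$ leaves minimum degree $K_0$.

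**Theorem 3.** In the setting of Section 2.1, fit this truth with $K=\Delta+K_0-6$, so that $K\ge K_0$.

(i) For every $J>J^*$, the posterior is consistent for the coefficients of the regression function, but $1/\Pi(e_0\in H(Z)\mid\mathcal D_N)=O_{P^*}(1)$. In particular, selection is not consistent.

(ii) For every $\delta>0$ there is $J_0$ such that, for each $J\ge J_0$,
$$\liminf_{N\to\infty}P^*\Big(\Pi\big(e_0\in H(Z)\mid\mathcal D_N\big)\ge1-\delta\Big)\ge1-\delta .$$

Informally, the posterior favours factors that complete the missing entry of $B$ with the least rank. That completion is zero, so $e_0$ can enter the model without changing the fit. By (ii), the rule of reporting interactions with probability above one half then reports $e_0$ with high probability, however large the sample.

## 5 Discussion

Fix $K_0\ge4$ and $\Delta\ge\max(K_0+1,6)$. Consider the least rank from which selection is consistent for all truths with these parameters and all $J\ge J^*$. Theorems 2 and 3 place it between $\Delta+K_0-5$ and $\Delta+K_0+2$. We have not closed this additive gap.

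The coefficients in the counterexample are not generic, although low rank is the structure that factorization machines are built to exploit. The false coefficient tends to zero, so the example does not rule out selection based on coefficient sizes. Hyperpriors, growing dimension and the behaviour of the Gibbs sampler are not treated here.

## A Supplementary material

We prove Theorem 1, reduce posterior probabilities to prior small-ball estimates, and then prove Theorems 2 and 3. Positive constants $c,C$ may change from line to line, and $\|\cdot\|$ is the Euclidean norm. For a hypergraph $G$, put
$$Q_G(b,\epsilon)=\mathbb E\exp\big(-\|\beta_G(V)-b\|^2/2\epsilon^2\big).$$

For a standard Gaussian vector $w$, a matrix $L$ with $r$ rows, and $\Sigma=LL^\top+\epsilon^2I$, Gaussian convolution gives
$$\mathbb E\,e^{-\|Lw-z\|^2/2\epsilon^2}=\epsilon^r(\det\Sigma)^{-1/2}e^{-z^\top\Sigma^{-1}z/2}.\tag{1}$$
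In particular, the left side is largest at $z=0$.

### A.1 Proof of Theorem 1

Let $g\sim\mathcal N(0,I_D)$ and let $G$ be a hypergraph. Identify $f\in\mathbb R^G$ with the polynomial $\sum_ef_ex^e$. For $\omega\ge0$ with $\mathbb E\,\omega(g)<\infty$, define
$$T_G\omega(f)=\mathbb E\big[\omega(g)e^{\mathrm if(g)}\big],\qquad\phi_G=T_G1 .$$
The characteristic function of $\beta_G(V)$ is $\phi_G^K$.

Fix an even integer $p\ge2$. For $R\ge1$, set
$$\|\psi\|_R^p=\int_{\mathbb R^G}|\psi(f)|^pe^{-\|f\|^2/2R^2}\,df,\qquad A_G(R)=\|\phi_G\|_R^p.$$
For empty $G$ the integral is evaluation at the single point, so $A_G=1$.

Take independent copies $g_1,\dots,g_p$ of $g$, and let $Y_e=\sum_k(-1)^kg_k^e$. Expanding the even power and integrating in $f$ gives
$$\|T_G\omega\|_R^p=(2\pi R^2)^{|G|/2}\;\mathbb E\Big[\prod_{k=1}^p\omega(g_k)\prod_{e\in G}e^{-R^2Y_e^2/2}\Big].\tag{2}$$
Hence $\|T_G\omega\|_R$ is monotone in $\omega$. Also, $A_G(2^DR)\le2^{D|G|}A_G(R)$.

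For $t\in(0,2]^D$, let $\omega_t(x)=\prod_j\exp(-(t_j^{-2}-1)x_j^2/2)$. This weight changes the standard deviation of the $j$th coordinate to $t_j$, so
$$T_G\omega_t(f)=\Big(\prod_jt_j\Big)\,\phi_G\big((t^ef_e)_e\big).$$
Substitute $f'_e=t^ef_e$ and use $t^e\le2^D$. This gives, with $C$ independent of $t$ and $R$,
$$\|T_G\omega_t\|_R\le C\,A_G(R)^{1/p}\prod_jt_j^{\,1-\deg_G(j)/p}.\tag{3}$$

For a multilinear polynomial $h=\sum_Sh_Sx^S$, write $|h|=\max_S|h_S|$.

**Lemma 1.** Let $0\le d<p$ and $0<a<p-d$. Suppose every variable occurring in $h$ has degree at most $d$ in $G$. Then
$$\big\|T_G\,e^{-h^2/2}\big\|_R^p\le C(1+|h|)^{-a}A_G(R),$$
with $C$ independent of $h$ and $R$.

*Proof.* For $|h|\le1$ this follows from monotonicity. Assume $|h|>1$. Fix $s$ and $\eta>0$ with
$$a/p<s<1-d/p,\qquad sp(1-D\eta)\ge a.$$
Put $\lambda=|h|^\eta$ and choose $S$ to maximize $|h_S|\lambda^{|S|}$. Then
$$|h_S|\ge|h|^{1-D\eta},\qquad|h_{S'}|\le|h_S|\,\lambda^{-|S'\setminus S|}\quad\text{for }S'\supseteq S.\tag{4}$$

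*Step 1: symmetrization.* Take $j\in S$ and write $h=x_jh_1+h_0$, where $h_0$ and $h_1$ do not involve $x_j$. In (2) with $\omega=e^{-h^2/2}$, condition on everything except $w=(g_{1j},\dots,g_{pj})$.

Each $Y_e$ with $j\in e$ is a linear form in $w$, and the other $Y_e$ do not depend on $w$. Each $h(g_k)$ is affine in $w$, with constant term $h_0(g_k)$. By (1), deleting these constant terms can only increase the expectation. For an upper bound we may therefore replace $h$ by $x_jh_1$.

Doing so for every $j\in S$ replaces $h$ by $x^S\tilde h$, where
$$\tilde h=\sum_{S'\supseteq S}h_{S'}x^{S'\setminus S}.$$

*Step 2: a pointwise bound.* If $\max_j|x_j|\le\lambda/(4D)$, then (4) gives
$$|\tilde h(x)-h_S|\le|h_S|\big((1+\tfrac1{4D})^D-1\big)\le|h_S|/2.$$
For all other $x$, we have $1\le e^{-c\lambda^2}e^{3\|x\|^2/8}$. Since $e^{-u^2/2}\le|u|^{-s}$ for $0<s<1$, it follows that
$$e^{-(x^S\tilde h)^2/2}\le2|h_S|^{-s}|x^S|^{-s}+e^{-c\lambda^2}\omega_{(2,\dots,2)}(x).\tag{5}$$

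*Step 3: rescaling.* For real $u\ne0$,
$$|u|^{-s}\le C\sum_{n\ge0}2^{ns}e^{-(4^n-1)u^2/2}.$$
Indeed, the $n$th term suffices when $2^{-n-1}<|u|\le2^{-n}$, and the term $n=0$ suffices when $|u|>1$.

Apply this to each coordinate in $S$. Monotonicity, the triangle inequality and (3) give
$$\big\|T_G|x^S|^{-s}\big\|_R\le C\,A_G(R)^{1/p}\prod_{j\in S}\sum_{n\ge0}2^{n(s-1+d/p)}\le C\,A_G(R)^{1/p}.$$
Combining this with (3), (4) and (5), we obtain
$$\big\|T_Ge^{-h^2/2}\big\|_R^p\le C\big(|h|^{-s(1-D\eta)}+e^{-c|h|^{2\eta}}\big)^pA_G(R)\le C|h|^{-a}A_G(R).\qquad\square$$

**Boundedness and continuity in (i).** Let $p$ be the even member of $\{\Delta+K_0-1,\ \Delta+K_0\}$. Given a nonempty $G\subseteq H$, choose a variable $i$ whose degree $m$ in $G$ satisfies $1\le m\le K_0$. Let $G'$ consist of the members of $G$ that avoid $i$.

Write $f\in\mathbb R^G$ as $x_ih+f'$, where $f'\in\mathbb R^{G'}$ and $h$ has $m$ coefficients. Integrating out the $i$th coordinate of $g$ gives
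$$\phi_G(f)=T_{G'}\big(e^{-h^2/2}\big)(f').\tag{6}$$
Every variable of $h$ lies in a deleted interaction, so its degree in $G'$ is at most $\Delta-1$. For $0<a<p-\Delta+1$, Lemma 1 yields
$$A_G(R)\le C\,A_{G'}(R)\int_{\mathbb R^m}(1+|h|)^{-a}e^{-\|h\|^2/2R^2}\,dh.\tag{7}$$
At most $D$ such steps take $H$ to the empty hypergraph.

If $p=\Delta+K_0$, take $a=K_0+\frac12$. The integrals in (7) are bounded uniformly in $R$, so $\phi_H\in L^p$ by monotone convergence.

If $p=\Delta+K_0-1$, take $a=K_0-\frac1{4D}$. Each integral is $O(R^{1/(4D)})$, so $A_H(R)\le CR^{1/4}$.

In this case we also need pointwise decay. Identity (6) holds for any variable $i$, so choose $i$ in a monomial of $f$ with largest absolute coefficient. Lemma 1 for the empty hypergraph, with exponent $2$ and $a=1$, gives
$$|\phi_H(f)|\le\mathbb E\,e^{-h(g)^2/2}\le C(1+\|f\|)^{-1/2}.$$
Therefore
$$\int_{R\le\|f\|\le2R}|\phi_H|^{p+1}\,df\le CR^{-1/2}A_H(R)\le CR^{-1/4},$$
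which is summable over $R=1,2,4,\dots$

In both cases $\phi_H\in L^{\Delta+K_0}$. Since $|\phi_H|\le1$, the function $\phi_H^K$ is integrable for all $K\ge\Delta+K_0$. Fourier inversion gives a bounded continuous density $q$. Consequently
$$Q_H(b,\epsilon)\le C\epsilon^{|H|},\qquad\lim_{\epsilon\to0}\,(2\pi\epsilon^2)^{-|H|/2}Q_H(b,\epsilon)=q(b).\tag{8}$$

**Positivity in (i).** Condition on all rows of $V$ except row $j$. By (1), setting $b_e=0$ for all $e\ni j$ can only increase $Q_H(b,\epsilon)$. Repeating this for every $j$ and using (8), we get $q(0)=\max q>0$.

Let $\gamma_t$ be the density of $tV$ and $q_t$ that of $\beta_H(tV)$. Then $q_t(b)$ is a positive multiple of $q((t^{-|e|}b_e)_e)$. Given $b$, we can therefore fix $t$ so large that $q_t(b)>0$.

The ratio $\gamma_t/\gamma_{2t}$ vanishes at infinity. So for each $\eta>0$ there is $C_\eta$ with $\gamma_t\le C_\eta\gamma_1+\eta\gamma_{2t}$. Pushing forward and using continuity gives
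$$q_t(b)\le C_\eta q(b)+\eta\,q_{2t}(b).$$
Taking $\eta$ small shows that $q(b)>0$.

**Part (ii).** Let $i$ have degree $\Delta$. With probability at least $c\epsilon^K$, row $i$ has norm at most $\epsilon\le1$ and all other entries lie in $[-1,1]$. Then $\beta_H(V)$ lies in a box of volume $C\epsilon^\Delta$. A bounded density thus requires $K\ge\Delta$.

**Part (iii).** Let $H$ be the complete bipartite graph with sides of sizes $K_0$ and $\Delta$. Let $U$ be the block of $V$ for the first side. By (1) and monotone convergence,
$$\epsilon^{-|H|}Q_H(0,\epsilon)=\mathbb E\det(UU^\top+\epsilon^2I)^{-\Delta/2}\longrightarrow\mathbb E\det(UU^\top)^{-\Delta/2}.$$
If $K<K_0$, the determinant vanishes. Otherwise it is a product of independent $\chi^2$ variables with $K,K-1,\dots,K-K_0+1$ degrees of freedom. The limit is therefore finite only if $\Delta<K-K_0+1$. A bounded density would make it finite. $\square$

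### A.2 From prior mass to posterior probability

A *pattern* $n=(n_S)_S$ records how many of the $Z_j$ equal each set $S$. The regression function has coefficient vector $\theta=(n_S\beta_S(V))_S\in\mathbb R^{2^D}$. Let $\theta^*$ be the true vector, and put $\epsilon=N^{-1/2}$.

The $2^D$ monomials are bounded and linearly independent under the covariate distribution. Their empirical Gram matrix $M_N$ thus converges to a positive definite matrix, and the least squares estimate satisfies $\hat\theta-\theta^*=O_{P^*}(\epsilon)$. The likelihood is proportional to
$$L_N(\theta)=\exp\big(-N(\theta-\hat\theta)^\top M_N(\theta-\hat\theta)/2\sigma^2\big).$$
We use $\frac12\|u\|^2-\|z\|^2\le\|u-z\|^2\le2\|u\|^2+2\|z\|^2$. For each $\delta>0$ this gives a constant $\Lambda\ge1$, **not depending on $J$**, such that for large $N$, with probability at least $1-\delta$,
$$\Lambda^{-1}e^{-\Lambda^2\|\theta-\theta^*\|^2/2\epsilon^2}\le L_N(\theta)\le\Lambda\,e^{-\|\theta-\theta^*\|^2/2\Lambda^2\epsilon^2}\quad\text{for all }\theta.\tag{9}$$
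We work on this event from now on.

The posterior probability of a pattern is proportional to its *weight* $\mathbb P(n)\,m_N(n)$, where $m_N(n)=\mathbb E_VL_N(\theta)$. There are finitely many patterns.

Call $n$ *admissible* if its support $G$ contains $H^*$ and does not contain $\emptyset$. For any other pattern, $\|\theta-\theta^*\|$ is bounded away from zero, so $m_N(n)\le Ce^{-cN}$.

For admissible $n$, put $b(n)=(\theta^*_e/n_e)_{e\in G}$. Since $1\le n_e\le J$ on $G$, (9) gives
$$\Lambda^{-1}Q_G\Big(b(n),\frac{\epsilon}{\Lambda J}\Big)\le m_N(n)\le\Lambda\,Q_G\big(b(n),\Lambda\epsilon\big).\tag{10}$$
Deleting interactions from $G$ can only increase $Q_G$.

### A.3 Proof of Theorem 2

Some pattern has support exactly $H^*$. By Theorem 1(i), (8) and (10), its weight is at least $c\epsilon^{J^*}$ for large $N$.

Now let the support of an admissible pattern contain some $e\notin H^*$. The hypergraph $H^*\cup\{e\}$ has largest degree at most $\Delta+1$ and degeneracy at most $K_0+1$, so Theorem 1(i) applies to it. Delete all other false interactions in (10). By (8), the weight is at most $C\epsilon^{J^*+1}$.

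Summing over patterns gives $\Pi(H(Z)\ne H^*\mid\mathcal D_N)\le C\epsilon$ on the event (9). Since $\delta$ is arbitrary, the theorem follows. $\square$

### A.4 Proof of Theorem 3

Write $r=K_0$, so that $J^*=r\Delta-1$. Let $U\in\mathbb R^{r\times K}$ and $W\in\mathbb R^{\Delta\times K}$ be the blocks of $V$ for the $a_i$ and the $c_j$. Then $\beta_{\bar H}(V)=UW^\top$. Put $\Sigma=UU^\top+\epsilon^2I$.

Given a plane $\mathcal C\subset\mathbb R^r$, choose an orthonormal basis whose last two vectors span $\mathcal C$. In this basis $U$ splits into independent standard Gaussian blocks $U_1$ and $U_2$, with $r-2$ and $2$ rows. Let $\Sigma_1=U_1U_1^\top+\epsilon^2I$. Its Schur complement in $\Sigma$ is
$$\Gamma=\epsilon^2I+U_2\big(I-U_1^\top\Sigma_1^{-1}U_1\big)U_2^\top .$$
We have $\det\Sigma=\det\Sigma_1\det\Gamma$, and the lower right block of $\Sigma^{-1}$ is $\Gamma^{-1}$.

We use the standard Wishart eigenvalue law (Muirhead, 1982). Since $K-(r-2)=\Delta-4$, the eigenvalues $0<\ell_1<\dots<\ell_{r-2}$ of $U_1U_1^\top$ have density proportional to
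$$\prod_i\ell_i^{(\Delta-5)/2}e^{-\ell_i/2}\prod_{i<j}(\ell_j-\ell_i).\tag{11}$$
The eigenvectors, with random signs, form an independent uniformly distributed orthonormal frame.

In Lemmas 2 and 3, $0<\epsilon\le1$ and the constants depend only on $r$ and $\Delta$.

**Lemma 2.** For all $m\ge1$, we have $Q_{\bar H}(B/m,\epsilon)\ge c\,\epsilon^{J^*-3}$.

*Proof.* Let $\mathcal C$ be the column space of $B$. Integrating out $W$ by (1) gives
$$Q_{\bar H}(B/m,\epsilon)\ge\epsilon^{J^*+1}\,\mathbb E\big[(\det\Sigma_1\det\Gamma)^{-\Delta/2}e^{-C\operatorname{tr}\Gamma^{-1}}\big].$$
Let $P$ be the projection onto $\ker U_1$, which almost surely has dimension $\Delta-4\ge2$. Then
$$U_2PU_2^\top\preceq\Gamma\preceq I+U_2U_2^\top.$$
By rotation invariance of $U_2$, the event $I\preceq\Gamma\preceq5I$ has conditional probability at least $c$ given $U_1$.

Next consider the event that $\ell_1\in[\epsilon^2,2\epsilon^2]$, $\ell_2\in[3\epsilon^2,4\epsilon^2]$, and $\ell_i\in[2i,2i+1]$ for $i\ge3$. By (11) its probability is at least
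$$c\,\epsilon^{2(\Delta-5)}\cdot\epsilon^2\cdot\epsilon^4=c\,\epsilon^{2\Delta-4}.$$
On this event $(\det\Sigma_1)^{-\Delta/2}\ge c\epsilon^{-2\Delta}$. The expectation is therefore at least $c\epsilon^{-4}$. $\square$

**Lemma 3.** Let $b\in\mathbb R^{H^*}$ have entries in $(0,B_{11}]$, and suppose $\mu=b_{11}b_{22}-b_{12}b_{21}\ne0$. Then
$$Q_{H^*}(b,\epsilon)\le C|\mu|^{-2\Delta-1}\epsilon^{J^*-3}.$$

*Proof.* Let $b_1,b_2\in\mathbb R^r$ be the first two columns of $b$, and let $\mathcal C$ be their span. Let $z$ be the last standard basis vector of $\mathbb R^r$.

The top $2\times2$ block of $(b_1\ b_2)$ has least singular value at least $c|\mu|$, and hence so does the whole matrix. Any vector of $\mathcal C$ with norm at least $\frac12$ therefore has norm at least $c|\mu|$ in its first two coordinates, where $z$ vanishes. It follows that the projection $u$ of $z$ onto $\mathcal C^\perp$ satisfies $\|u\|\ge c|\mu|$.

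Apply (1) to each row of $W$. The last row interacts only with $a_1,\dots,a_{r-1}$, and the corresponding principal minor of $\Sigma$ equals $\det\Sigma\cdot z^\top\Sigma^{-1}z$. Keeping the exponential factors only for $b_1$ and $b_2$, we get
$$Q_{H^*}(b,\epsilon)\le\epsilon^{J^*}\,\mathbb E\big[(\det\Sigma_1\det\Gamma)^{-\Delta/2}\,(z^\top\Sigma^{-1}z)^{-1/2}\,e^{-c\mu^2\operatorname{tr}\Gamma^{-1}}\big].$$
Maximizing over the two eigenvalues of $\Gamma$ gives
$$(\det\Gamma)^{-\Delta/2}e^{-c\mu^2\operatorname{tr}\Gamma^{-1}}\le C|\mu|^{-2\Delta}.$$

In the formula $z^\top\Sigma^{-1}z=\sup_y(2z^\top y-y^\top\Sigma y)$, restrict $y$ to $\mathcal C^\perp$. This gives
$$z^\top\Sigma^{-1}z\ge u^\top\Sigma_1^{-1}u\ge\frac{\|u\|^2\,|o_1o_2|}{\sqrt{(\ell_1+\epsilon^2)(\ell_2+\epsilon^2)}},$$
where $o$ lists the coordinates of $u/\|u\|$ in the eigenbasis. The vector $o$ is uniform on the unit sphere and independent of $\ell$, and $\mathbb E|o_1o_2|^{-1/2}<\infty$.

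Finally, bound the last product in (11) by $\prod_i\ell_i^{\,i-1}$ and integrate each eigenvalue over $(0,\infty)$. The integrals for $\ell_1$ and $\ell_2$ are at most
$$\int_0^\infty\frac{\ell^{(\Delta-5)/2}\,d\ell}{(\ell+\epsilon^2)^{\Delta/2-1/4}}=C\epsilon^{-5/2},\qquad\int_0^\infty\frac{\ell^{(\Delta-3)/2}\,d\ell}{(\ell+\epsilon^2)^{\Delta/2-1/4}}=C\epsilon^{-1/2}.$$
For $i\ge3$ the integral is at most $\int_0^\infty\ell^{\,i-7/2}e^{-\ell/2}\,d\ell<\infty$. Multiplying these bounds proves the lemma. $\square$

Lemmas 2 and 3 show that adding $e_0$ costs no power of $\epsilon$. The next lemma shows that every other false interaction is penalized.

**Lemma 4.** Fix $b$ as in Lemma 3 and a nonempty set $e\notin\bar H$. Then, as $\epsilon\to0$,
$$Q_{H^*\cup\{e\}}\big((b,0),\epsilon\big)=o(\epsilon^{J^*-3}).$$

*Proof.* An invertible $K\times K$ matrix $M$ acts by $M\cdot V=(UM,WM^{-\top})$, and this action preserves $\beta_{H^*}$. We claim that if no row of $V$ is zero, then the rational function $M\mapsto\beta_e(M\cdot V)$ is not identically zero.

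This is clear if $|e|=1$. Otherwise $e$ has at least two variables on one side, and by symmetry we may take it to be the side of the $a_i$. With $u_i$ and $w_j$ denoting the rows of $U$ and $W$, put
$$F(z)=\prod_{a_i\in e}\langle u_i,z\rangle,\qquad \tilde F(z)=\prod_{c_j\in e}\langle w_j,z\rangle .$$
Both polynomials are nonzero, and $\deg F\ge2$. If $m_k$ are the columns of $M$ and $\tilde m_k$ is the dual basis, then
$$\beta_e(M\cdot V)=\sum_kF(m_k)\tilde F(\tilde m_k).$$
Replace $m_1$ by $m_1+sm_2+tm_3$. The only changes in the dual basis are $\tilde m_2\to\tilde m_2-s\tilde m_1$ and $\tilde m_3\to\tilde m_3-t\tilde m_1$. The mixed derivative in $s$ and $t$ at zero is therefore
$$\big(m_2^\top\nabla^2F(m_1)\,m_3\big)\,\tilde F(\tilde m_1).$$
This is nonzero for generic $M$, which proves the claim.

Now let $M$ be uniform on a ball around $I$. Take the ball small enough that $\|M\cdot V\|^2\ge\frac12\|V\|^2$ and the Jacobian of $V\mapsto M\cdot V$ is bounded. Define
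$$\rho_\epsilon(V)=e^{-\|V\|^2/8}\;\mathbb E_M\,e^{-\beta_e(M\cdot V)^2/2\epsilon^2}.$$
Changing variables and averaging over $M$ gives
$$Q_{H^*\cup\{e\}}\big((b,0),\epsilon\big)\le C\int e^{-\|\beta_{H^*}(V)-b\|^2/2\epsilon^2}\,\rho_\epsilon(V)\,e^{-\|V\|^2/8}\,dV.$$

Let $\Omega$ be the closed set where $\|\beta_{H^*}(V)-b\|\le\frac12\min_{ij}b_{ij}$. Its complement contributes $O(e^{-c/\epsilon^2})$.

On $\Omega$ no row of $V$ is zero. By the claim, the continuous functions $\rho_\epsilon$ decrease to zero there as $\epsilon\downarrow0$. Dini's theorem and the factor $e^{-\|V\|^2/8}$ make this convergence uniform on $\Omega$.

Without $\rho_\epsilon$, the integral is a constant multiple of $Q_{H^*}(b/4,\epsilon/4)$. This is $O(\epsilon^{J^*-3})$ by Lemma 3, and the lemma follows. $\square$

**Completing the proof.** Repeated interactions change the coefficients that $V$ must fit, so we first check that Lemma 3 applies to every admissible pattern.

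A direct calculation gives $B_{11}B_{22}-B_{12}B_{21}=-\sqrt2$. The number $B_{12}B_{21}\in\mathbb Z[\sqrt2]$ has positive rational part, so the ratio $B_{11}B_{22}/(B_{12}B_{21})$ is irrational. For $b_{ij}=B_{ij}/n_{ij}$, it follows that $n_{11}n_{12}n_{21}n_{22}\,\mu$ is a nonzero element of $\mathbb Z[\sqrt2]$. Its conjugate has absolute value at most $CJ^2$, and the product of the two is a nonzero integer. Hence
$$|\mu|\ge cJ^{-6}.$$

Let $\pi$ be the prior probability that $Z_1$ equals a given pair. Below, $c$ and $C$ may depend on $\Lambda$ but not on $J$, and $N$ is large. We compare three kinds of pattern.

*Support exactly $H^*$.* These patterns have total prior probability at most $(J^*\pi)^J$. By (10) and Lemma 3, their total weight is at most
$$CJ^{C}(J^*\pi)^J\epsilon^{J^*-3}.$$

*Other supports avoiding $e_0$.* Such a pattern is inadmissible or contains a nonempty $e\notin\bar H$. By (10) and Lemma 4, for fixed $J$ their total weight is $o(\epsilon^{J^*-3})$.

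*One pattern containing $e_0$.* Let $m=\lfloor J/(J^*+1)\rfloor\ge1$. Use each true interaction $m$ times and fill the remaining slots with $e_0$. The multinomial coefficient satisfies
$$\frac{J!}{(m!)^{J^*}(J-mJ^*)!}\ge\frac{((J^*+1)m)!}{(m!)^{J^*+1}}\ge\frac{(J^*+1)^{J-J^*}}{(J+1)^{J^*}}.$$
For this pattern $b(n)=B/m$, because the entry of $B$ at $e_0$ is zero. By (10) and Lemma 2, its weight is at least
$$cJ^{-C}\big((J^*+1)\pi\big)^J\epsilon^{J^*-3}.\tag{12}$$

On the event (9), we conclude that
$$\frac{\Pi(e_0\notin H(Z)\mid\mathcal D_N)}{\Pi(e_0\in H(Z)\mid\mathcal D_N)}\le CJ^{C}\Big(\frac{J^*}{J^*+1}\Big)^J+o(1)\qquad(N\to\infty).$$
The right side is bounded for each $J>J^*$, which gives the bound in (i). Its first term is below $\delta/2$ for all large $J$, which gives (ii).

Finally, for any $\eta>0$, the region $\|\theta-\theta^*\|>\eta$ has exponentially small weight by (9), while (12) is only polynomially small in $N$. So the posterior is consistent for $\theta^*$. $\square$

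## References

Aizenbud, A. and Avni, N. Representation growth and rational singularities of the moduli space of local systems. *Inventiones Mathematicae*, 204, 2016.

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6, 1955.

Aoyagi, M. and Watanabe, S. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18, 2005.

Casabella, L. and Sammartano, A. The variety of orthogonal frames. arXiv:2512.25058, 2025.

Conca, A. and Welker, V. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra & Number Theory*, 13, 2019.

Gharakhloo, S. and Welker, V. Hypergraph LSS-ideals and coordinate sections of symmetric tensors. *Communications in Algebra*, 2023.

Glazer, I., Hendel, Y. I. and Sodin, S. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.

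Hardy, G. H. and Littlewood, J. E. Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. *Quarterly Journal of Mathematics*, 6, 1935.

Kapon, G. Singularity properties of graph varieties. arXiv:1905.05847, 2019.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Tolosa Villarreal, E. Normality, factoriality and strong F-regularity of Lovász–Saks–Schrijver rings. arXiv:2405.20480, 2024.

Xie, Y. Sharp FRS and singularity thresholds for off-diagonal Gram maps. arXiv:2610.02585, 2026.

Yurochkin, M., Nguyen, X. and Vasiloglou, N. Multi-way interacting regression via factorization machines. *Advances in Neural Information Processing Systems*, 2017. arXiv:1709.09301.
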